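# THE EXACT COST OF PRIVACY IN SHARED LOCATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a shared location model, one linear input effect and one residual distribution determine every conditional quantile. We find the minimax squared error of learning this effect under $\mu$-Gaussian differential privacy, including its leading constant, as a function of the residual density. With $n$ records and $p$ features, the error is $(1+o(1))\,p/(n\mathcal I_\kappa)$, where $\kappa=4p/(n\mu^2)$ and $\mathcal I_\kappa$ is an explicit clipped Fisher information. The formula holds as $\mu\to0$ with $\log^2n\le p\ll n\mu/\log n$. It is uniform over log-concave densities of polynomially bounded location and scale, including those with infinite Fisher information. It also covers multimodal and discontinuous densities. One polynomial-time learner attains it without knowing the density. For bounded residuals, we deduce the exact minimax integrated pinball risk when location error dominates. An unknown residual law therefore costs nothing to first order. An unknown feature mean, in contrast, can multiply the private risk by four.

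## 1 INTRODUCTION

A forecaster who publishes quantiles at many levels can build them from two parts. A location describes how the response moves with the input, and a residual distribution describes the spread around it. Every quantile level then carries information about the same location, but the levels can be very unequally informative. With Laplace residuals, the median is enough. With uniform residuals, almost all the information lies at the extremes.

DP-ShareQ (Anonymous, 2027) learns this model under differential privacy. Its Joint learner uses a fixed band of levels with public weights. Its CDF learner fits a Huber location and then releases the residual distribution. Their experiments show that the better of the two depends on the residual shape. This leaves two questions. How accurately can any private method learn the location for a given residual law? Can that accuracy be reached when the law is unknown? The known minimax order $p/n+p^2/(n\mu)^2$ for Gaussian data (Cai et al., 2021; Bombari et al., 2025) answers neither.

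Here we answer both. Under $\mu$-Gaussian differential privacy (GDP), the minimax squared error is

$$(1+o(1))\,\frac{p}{n\,\mathcal I_\kappa},\qquad \kappa=\frac{4p}{n\mu^2},$$

where $\mathcal I_\kappa$ is computed from the residual density by solving one scalar equation. Our lower bound holds in finite samples for every density of bounded variation, even when the density is known. Our learner, Alternate, switches between the two stages of CDF and uses each private residual distribution to choose the next location loss. It matches the lower bound uniformly over log-concave laws, and for fixed laws with finite Fisher information or with jumps.

This gives a private counterpart of the adaptive estimation theorems of Stone (1975) and Bickel (1982), without their requirement of finite Fisher information. Privacy is what makes the irregular cases tractable. When $\mu$ is small, a nearly optimal loss can be chosen that varies on a much coarser scale than the estimation error. A linear expansion is then accurate even for a discontinuous density.

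The formula has three consequences. First, for irregular residuals, stronger privacy can multiply the risk by a factor that persists at every sample size. Second, the formula determines the best integrated pinball risk among all private quantile predictors. Third, its analogue for features with unknown mean is different when residuals are skewed, by a factor of up to four.

## 2 Shared Location and Private Information

The dataset $D$ consists of $n\ge3$ independent copies of $(X,Y)$, where

$$Y=X^\top\beta+E. \tag{1}$$

The residual $E$ is independent of $X\in\mathbb R^p$ and has density $f$ and law $G$. We use one letter for a law and its CDF, and write $Gg=\int g\,dG$. The conditional quantiles are $q^*(x,\tau)=x^\top\beta+G^{-1}(\tau)$, so the intercept is part of $G$.

**Features.** For a known constant $S\ge1$ and every unit vector $u$, we assume

$$X\overset{d}{=}-X,\qquad \mathbb EXX^\top=I_p,\qquad \operatorname{Var}\|X\|^2\le Sp,\qquad \mathbb Ee^{|u^\top X|/S}\le2. \tag{2}$$

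Standard Gaussian features satisfy these conditions, as do standardized independent uniform features.

**Residuals.** The density has bounded variation. Its derivative $df$ is thus a signed measure with finite total variation $\|df\|$. For upper bounds, we also assume a known exponent $A\ge1$ with

$$\|\beta\|\le n^A,\qquad \|df\|\le n^A,\qquad \mathbb P(|E|>n^A)\le n^{-2}. \tag{3}$$

**Private information.** Write $-df=\rho\,dG+\nu_0$. Here $\rho=-f'/f$ is the usual score, and the singular part $\nu_0$ includes the jumps of $f$. For $\kappa>0$, let $c$ be the unique positive solution of the first equation below, and define $\mathcal I_\kappa$ by the second:

$$\kappa c=G(|\rho|-c)_++\|\nu_0\|,\qquad \mathcal I_\kappa=G\min(\rho^2,c^2)+\kappa c^2. \tag{4}$$

**Proposition 1** (Variational form). *Over nonzero bounded Lipschitz functions $\psi$,*

$$\mathcal I_\kappa=\sup_\psi\frac{(G\psi')^2}{G\psi^2+\kappa\|\psi\|_\infty^2}. \tag{5}$$

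*Compactly supported piecewise-linear functions give the same supremum. Hence $\mathcal I_\kappa$ is nonincreasing in $\kappa$, $\kappa\mathcal I_\kappa$ is nondecreasing, and $\|df\|^2/(1+\kappa)\le\mathcal I_\kappa\le\|df\|^2/\kappa$.*

The two terms in the denominator will measure sampling variance and privacy noise. For a sample of size $m$, put

$$\kappa(m)=\frac{4p}{m\mu^2},\qquad v(m)=\frac{p}{m\,\mathcal I_{\kappa(m)}}. \tag{6}$$

We also write $\bar\kappa=\min(\kappa,1)$ and $\|g\|_{\rm BV}=\|g\|_\infty+\operatorname{TV}(g)$, where $\operatorname{TV}$ is total variation on $\mathbb R$.

## 3 Private Learning of the Location Loss

Neighboring datasets differ by the replacement of one record. An algorithm is $\mu$-GDP if distinguishing its outputs on neighbors is at least as hard as distinguishing $N(0,1)$ from $N(\mu,1)$ (Dong et al., 2022).

Alternate has one integer parameter $K\ge16$. It starts at $\tilde\beta=0$ and proceeds in rounds. A round of size $m$ uses $\lceil m/K\rceil$ fresh records for its residual stage and $m$ further fresh records for its location stage. Within that round, $\kappa=\kappa(m)$.

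### 3.1 RESIDUAL STAGE: CHOOSING A SCORE

**Private residual distribution.** A grid of mesh at most $n^{-A-2}$ on $[-n^{A+1},n^{A+1}]$ divides the line into polynomially many cells, two of them unbounded. We count the residuals $Y_i-X_i^\top\tilde\beta$ in a binary tree over these cells (Dwork et al., 2010; Chan et al., 2011). The tree has $H=O(\log n)$ levels, and each count receives independent $N(0,2H/\mu^2)$ noise.

Summing at most $H$ counts and normalizing estimates the CDF at each grid point. We take running maxima, clip to $[0,1]$, and interpolate linearly. Any remaining mass is spread over the unit intervals adjoining the grid. The result is a continuous law $\widehat P$.

**Learned score.** A *grid function* is continuous, linear on each bounded cell, and constant on each unbounded cell. A *learned round* chooses a grid function $\psi$ and a number $b$ by solving

$$\begin{aligned}\text{minimize}\quad&\widehat P\psi^2+\kappa b^2\\ \text{subject to}\quad&\widehat P\psi'=1,\qquad \widehat P|\psi'|+\bar\kappa\|\psi'\|_{\rm BV}\le2K,\\ &\|\psi\|_\infty\le b,\qquad \operatorname{TV}(\psi)\le Kb.\end{aligned} \tag{7}$$

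If this convex quadratic program is infeasible, we set $\psi=0$ and $b=0$. Up to a constant, a grid function is a weighted sum of derivatives of uniformly smoothed pinball losses. The program therefore learns the level weights that Joint fixes in advance, and it allows them to be negative.

**Pilot score.** A *pilot round* uses a Huber score instead. Let $z-b$ and $z+b$ be the quantiles of $\widehat P$ at levels $3\zeta$ and $1-3\zeta$, where $\zeta=10^{-4}S^{-4}$. Then $\psi(r)$ is $r-z$ clipped to $[-b,b]$.

### 3.2 LOCATION STAGE: ONE PRIVATE STEP

Let $L^2=p+p^{0.9}$ and $\widetilde X=X\mathbf 1\{\|X\|\le L\}$. With $\Pi$ denoting projection onto the ball of radius $n^A$, update

$$\tilde\beta\leftarrow\Pi\Big\{\tilde\beta+\frac1m\sum_i\widetilde X_i\,\psi(Y_i-X_i^\top\tilde\beta)+\frac{2Lb}{m\mu}Z\Big\},\qquad Z\sim N(0,I_p). \tag{8}$$

**Schedule.** Put $T=\lceil(2A+1)\log_2n\rceil$ and $m_0=\lfloor\min\{n/(KT),\,p/\mu^2\}\rfloor$. If $m_0<K$, return zero. Otherwise, run:

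1. $T$ pilot rounds of size $m_0$;
2. learned rounds of sizes $m_0,2m_0,4m_0,\dots$, while the size is at most $n/K$;
3. one learned round of size $\lfloor(1-8/K)n\rfloor$, whose output is $\widehat\beta$.

These rounds use at most $(1+2/K)(1-5/K)n\le n$ records.

**Proposition 2** (Privacy and computation). *Alternate is $\mu$-GDP on arbitrary datasets. For fixed $A$, its running time is polynomial in $n$ and $p$.*

## 4 Exact Risk of Shared Location Learning

In this section, $\kappa=\kappa(n)$. All proofs are in Appendix A.

### 4.1 A lower bound for every residual density

**Theorem 3** (Private information inequality). *Assume (1) and (2), and let $f$ be any density of bounded variation. For $0<\mu\le1$ and $r>0$, every $\mu$-GDP estimator satisfies*

$$\sup_{\|\beta\|\le r}\mathbb E\|\widehat\beta-\beta\|^2\ge\Big\{(1+C\mu)\frac{n\mathcal I_\kappa}{p}+\frac{\pi^2}{r^2}\Big\}^{-1}, \tag{9}$$

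*where $C$ is universal. The estimator may depend on $f$ and on the law of $X$.*

### 4.2 Attaining the bound without knowing the density

We consider sequences with

$$n\to\infty,\qquad p\ge\log^2n,\qquad \mu\to0,\qquad \frac{n\mu}{p\log n}\to\infty. \tag{10}$$

Calibrating GDP to a fixed $\varepsilon$ and $\delta=n^{-2}$, as in DP-ShareQ, gives $\mu\to0$. Apart from its logarithm, the last condition is necessary for consistency at a fixed density. The parameter $\kappa$ may tend to zero, a positive constant, or infinity.

**Theorem 4** (Exact adaptive risk). *Assume (1)–(3). There is a choice of $K$, depending only on $n,p,\mu,S,A$, such that along (10), Alternate satisfies*

$$\mathbb E\|\widehat\beta-\beta\|^2\le(1+o(1))\,\frac{p}{n\mathcal I_\kappa} \tag{11}$$

*uniformly over $\beta$ and the feature law, in each of the following cases:*

*(a) uniformly over all log-concave $f$;*

*(b) for each fixed $f$ with finite Fisher information;*

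*(c) for each fixed $f$ whose singular part $\nu_0$ is nonzero and consists only of jumps;*

*(d) for each fixed $f$ of bounded variation, if $\kappa$ stays bounded away from zero.*

*Moreover, there is $C=C(S,A)$ such that, whenever $\mu\le1$, $p\ge\log^2n$, and $n\mu\ge Cp\log n$, Alternate has risk at most $Cp/(n\mathcal I_\kappa)$ for every log-concave $f$. For this claim, it runs with a constant $K$ and a constant fraction of the budget $\mu$.*

Condition (3) forces $\|df\|\ge n^{-A}/2$, so Proposition 1 gives $v(n)=o(n^{2A})$. Taking $r=n^A$ in Theorem 3 shows that **in cases (a)–(d), the minimax risk is $(1+o(1))\,p/(n\mathcal I_\kappa)$, whether or not $f$ is known.**

### 4.3 From location error to quantile risk

Let $\mathcal R(q)=\int_0^1\mathbb E\,\ell_\tau\{Y-q(X,\tau)\}\,d\tau$, with pinball loss $\ell_\tau(u)=u(\tau-\mathbf 1\{u<0\})$.

**Corollary 5** (Exact prediction risk). *Assume (1), (2), and (10). Let $f$ be a fixed density covered by Theorem 4 and supported in a known bounded interval. If $p\ge\mathcal I_\kappa\log n$, then*

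$$\inf_{\widehat q}\ \sup_{\|\beta\|\le1}\big\{\mathbb E\mathcal R(\widehat q)-\mathcal R(q^*)\big\}=(1+o(1))\,\frac{\|f\|_2^2}{2}\,\frac{p}{n\mathcal I_\kappa}. \tag{12}$$

*The infimum is over all $\mu$-GDP predictors that are nondecreasing in $\tau$, shared or not. Alternate followed by one more residual CDF attains it without knowing $f$.*

The extra condition makes the error in the offsets negligible. It holds for large $n$ if the Fisher information is finite or $\kappa$ stays away from zero.

### 4.4 The cost of an unknown feature mean

For $a\in\mathbb R$, define $\mathcal I_{\kappa,a}$ by replacing $\rho$ with $\rho-a$ in (4). Put $\mathcal I_\kappa^\circ=\min_a\mathcal I_{\kappa,a}$.

**Theorem 6** (Unknown feature mean). *Let $X\sim N(\theta,I_p)$ and $Y=\alpha+X^\top\beta+E$, with unknown $\|\theta\|\le\sqrt p$ and $|\alpha|\le n^A$. Under (3) and (10), uniformly over log-concave $f$, the $\mu$-GDP minimax squared error for $\beta$ is*

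$$(1+o(1))\,\frac{p}{n\mathcal I^\circ_\kappa},$$

*whether or not $f$ is known. A polynomial-time learner attains it. We have $\mathcal I_\kappa/4\le\mathcal I_\kappa^\circ\le\mathcal I_\kappa$, with equality on the right for symmetric $f$. For exponential residuals, $\mathcal I_\kappa/\mathcal I_\kappa^\circ\to4$ as $\kappa\to\infty$.*

In classical efficiency theory, an unknown feature mean is free because the score $\rho$ has mean zero. Clipping a skewed score can move its mean, and restoring mean zero has a cost.

## 5 Examples

Table 1 evaluates (4). The uniform and two-interval laws are, up to scale, those in the DP-ShareQ simulations.

Table 1: Private information and minimax risk. The last row gives orders, with $0<\gamma<1$ and $\kappa\le1$.

| Residual law | $\mathcal I_\kappa$ | $v(n)$ |
|---|---|---|
| Standard Laplace | $1/(1+\kappa)$ | $p/n+4p^2/(n\mu)^2$ |
| Standard Gaussian | $2\Phi(c)-1$, where $\kappa=2\Phi'(c)/c-2\Phi(-c)$ | $p/\{n(2\Phi(c)-1)\}$ |
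| Uniform on $[-1,1]$ | $1/\kappa$ | $4p^2/(n\mu)^2$ |
| Uniform on $[-1,-0.8]\cup[0.8,1]$ | $100/\kappa$ | $p^2/(5n\mu)^2$ |
| $f(e)\propto(1-e^2)_+^\gamma$ | $\kappa^{-(1-\gamma)/(1+\gamma)}$ | $(p/n)^{2/(1+\gamma)}\mu^{-2(1-\gamma)/(1+\gamma)}$ |

**Regular residuals.** For smooth log-concave $f$, the first equation in (4) is the threshold equation of Huber (1964) at contamination fraction $\kappa/(1+\kappa)$. For Gaussian residuals, the optimal private score is therefore a Huber score, with a threshold determined by $p/(n\mu^2)$.

**Irregular residuals.** In the last three rows, the risk is $o(p/n)$ when $\kappa\to0$. Its dependence on $\mu$ is multiplicative, so a larger sample does not make the privacy cost negligible.

## 6 Related Work

Cai et al. (2021) prove lower bounds for private linear regression, and Varshney et al. (2022) attain their order up to logarithms. Bombari et al. (2025) obtain matching orders for Gaussian data under concentrated privacy. Avella-Medina et al. (2023) study private M-estimation, and Chang et al. (2026) adapt a private Huber fit to the residual tails. These results do not identify the optimal risk for a given residual density.

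Canonne et al. (2019) show that clipped likelihood ratios give optimal private tests up to constants. McMillan et al. (2022) derive locally optimal rates for one-dimensional parameters and leave higher dimensions open. Our decomposition of $df$ follows the same clipping idea. The proof of Theorem 3 combines it with the score attack (Cai et al., 2021), the van Trees argument (Gill & Levit, 1995; for private versions, Cai et al., 2024), and a chi-square variance bound of the kind used by Nikolov & Tang (2024).

Without privacy, data-dependent scores and quantile weights appear in Stone (1975), Bickel (1982), Portnoy & Koenker (1989), and Feng et al. (2024). Compton & Schramm (2026) obtain near-oracle rates in polynomial time for symmetric log-concave residuals. Alternate uses the classical one-step update with sample splitting. Its shrinking pilot threshold is related to the adaptive clipping of Varshney et al. (2022).

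## 7 Limitations and Conclusion

We assume whitened features and residuals independent of them. The lower bound concerns GDP rather than every $(\varepsilon,\delta)$-private method. For fixed $\mu$, we determine the log-concave risk only up to constants. The fine grid and the slowly growing $K$ serve the proof, and we have not tested the learner numerically.

Within this setting, the residual law enters the private minimax risk through the single quantity $\mathcal I_\kappa$, and learning that law privately is free to first order. The leading constant for irregular residuals at fixed $\mu$ remains open.

## A PROOFS

We first derive the properties of $\mathcal I_\kappa$ and the lower bound. We then construct simple scores that nearly attain (5) and show that Alternate finds scores at least as good.

### A.1 THE PRIVATE INFORMATION

Let $s$ be $\rho$ clipped to $[-c,c]$, and put $\nu=(\rho-s)\,dG+\nu_0$. Equation (4) gives

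$$-df=s\,dG+\nu,\qquad |s|\le c,\qquad \|\nu\|=\kappa c,\qquad \mathcal I_\kappa=Gs^2+\|\nu\|^2/\kappa. \tag{13}$$

**Proof of Proposition 1.** Integration by parts and Cauchy–Schwarz give

$$|G\psi'|=\Big|\int\psi\,df\Big|\le(Gs^2\,G\psi^2)^{1/2}+\kappa c\|\psi\|_\infty\le\mathcal I_\kappa^{1/2}\big(G\psi^2+\kappa\|\psi\|_\infty^2\big)^{1/2}.$$

Let $\psi_*$ equal $c\,d\nu_0/d|\nu_0|$ on a Lebesgue-null set carrying $\nu_0$, and $s$ elsewhere. Then

$$-\int\psi_*\,df=G\psi_*^2+\kappa c^2=\mathcal I_\kappa.$$

Approximating $\psi_*$ in $L^1(G+|df|)$ by compactly supported piecewise-linear functions bounded by $c$ proves (5). The other claims follow from (5) and $\sup_\psi G\psi'/\|\psi\|_\infty=\|df\|$. □

In particular, for $m\le m'$,

$$v(m')\le v(m)\le(m'/m)^2\,v(m'),\qquad \sqrt{v(m)}\ge\frac{2p}{m\mu\|df\|}. \tag{14}$$

**Lemma 7** (Effect of a shift). *Put $\bar c=c\kappa/\bar\kappa$ and $G_ug=\mathbb Eg(E+u)$. For bounded measurable $g$,*

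$$|G_ug-Gg|\le(e^{\bar c|u|}-1)\big(G|g|+\bar\kappa\|g\|_\infty\big).$$

*Proof.* For Lipschitz $g$, (13) gives

$$|\partial_uG_ug|=\Big|\int g(e+u)\,df(e)\Big|\le\bar c\,\big(G_u|g|+\bar\kappa\|g\|_\infty\big).$$

Apply this to $|g|$. Grönwall's inequality bounds the last bracket by $e^{\bar c|u|}(G|g|+\bar\kappa\|g\|_\infty)$, and integration proves the claim. Bounded almost-everywhere approximation extends it to measurable $g$. □

Since $\kappa c^2\le\mathcal I_\kappa$, at $\kappa=\kappa(m)$ we have

$$\bar c\sqrt{v(m)}\le\Big\{\frac pm\max(\kappa,1/\kappa)\Big\}^{1/2}=\max\Big\{\frac{2p}{m\mu},\frac\mu2\Big\}. \tag{15}$$

Thus a shift as large as the optimal error has a small effect in Lemma 7, however irregular $f$ is.

### A.2 PROOF OF THE LOWER BOUND

**Three neighboring datasets.** Let $Q_0,Q_+,Q_-$ be the output laws on three pairwise neighboring datasets. By Blackwell's theorem, as used in Dong et al. (2022), each ordered pair is a postprocessing of $(N(0,1),N(\mu,1))$. The mean of any convex function of its likelihood ratio is therefore at most the Gaussian value.

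Put $U=dQ_+/dQ_-$ and $V=dQ_-/dQ_0$. For $\mu\le1$,

$$Q_-(U-1)^2\le e^{\mu^2}-1,\qquad Q_-(U-1)^4\le e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3=O(\mu^4).$$

Also $Q_-(V-1)^2=Q_0V^3-2Q_0V^2+1\le e^{3\mu^2}-1$. Writing $V=1+(V-1)$ and applying Cauchy–Schwarz gives

$$\int\frac{(dQ_+-dQ_-)^2}{dQ_0}=Q_-\{(U-1)^2V\}\le(1+C\mu)\mu^2=:\chi^2. \tag{16}$$

**Prior and reductions.** Give $\beta$ the product density $\lambda$ on $[-r/\sqrt p,r/\sqrt p]^p$ whose factors are proportional to $\cos^2\{\pi\sqrt p\,\beta_j/(2r)\}$. Then $\mathbb E\|\nabla\log\lambda\|^2=\pi^2p^2/r^2$. We bound the Bayes risk. Projecting the estimator onto the cube only helps, so assume it takes values there.

Let $M(D)$ and $\Sigma(D)$ be its conditional mean and covariance given $D$. We may assume that $M$ is smooth in the responses, with bounded derivatives. Indeed, adding independent Gaussian noise to the responses before running the estimator gives this property and preserves GDP. As that noise vanishes, the data law converges in total variation, and the Bayes risk converges because the loss is bounded.

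The Bayes risk equals $B_1+B_2$, where $B_1=\mathbb E\|M(D)-\beta\|^2$ and $B_2=\mathbb E\operatorname{tr}\Sigma(D)$.

**A divergence identity.** Let $X'$ be an independent feature vector. Let $D_\pm^{i,e}$ replace record $i$ by $(\pm X',\,\pm X'^\top\beta+e)$. Differentiating in $\beta$ and integrating by parts in each residual gives

$$\operatorname{div}_\beta\mathbb E_\beta M(D)=-\sum_i\int\mathbb E_\beta\langle X',M(D_+^{i,e})\rangle\,df(e).$$

Now integrate by parts against $\lambda$, substitute (13), and use $\mathbb E X_is(E_i)=0$:

$$p=\mathbb E\Big\langle M(D)-\beta,\ \nabla\log\lambda(\beta)+\sum_iX_is(E_i)\Big\rangle+\sum_i\int\mathbb E\langle X',M(D_+^{i,e})\rangle\,d\nu(e). \tag{17}$$

The first term is at most $B_1^{1/2}(\pi^2p^2/r^2+npGs^2)^{1/2}$.

**The part controlled by privacy.** Symmetry of $X'$ gives

$$\mathbb E\langle X',M(D_+^{i,e})\rangle=\tfrac12\,\mathbb E\langle X',M(D_+^{i,e})-M(D_-^{i,e})\rangle.$$

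Condition on $\beta,D,X'$, and let $Q_0,Q_\pm$ be the output laws on $D,D_\pm^{i,e}$. The inner product on the right equals $\int\langle X',z-M(D)\rangle\,d(Q_+-Q_-)(z)$. By (16), its absolute value is at most $\chi\{X'^\top\Sigma(D)X'\}^{1/2}$.

The vector $X'$ is isotropic and independent of $D$. The second term in (17) is therefore at most $n\|\nu\|\chi B_2^{1/2}/2$. Another application of Cauchy–Schwarz gives

$$p^2\le(B_1+B_2)\Big\{\frac{\pi^2p^2}{r^2}+npGs^2+\frac{n^2\chi^2\|\nu\|^2}{4}\Big\}.$$

Since $n^2\mu^2/4=np/\kappa$, the last two terms total at most $(1+C\mu)np\,\mathcal I_\kappa$. This proves Theorem 3. □

### A.3 SIMPLE SCORES THAT ARE NEARLY OPTIMAL

Write $\|g\|_*=G|g|+\bar\kappa\|g\|_{\rm BV}$. Call $f$ *$(\eta,K)$-resolvable at $\kappa$* if both of the following hold:

1. Some interval of length $K/\|df\|$ has probability at least $1-\zeta$.
2. Some bounded continuous function $\psi$ with finitely many linear pieces satisfies

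$$G\psi'=1,\quad \|\psi'\|_*\le K,\quad \operatorname{TV}(\psi)\le K\|\psi\|_\infty,\quad G\psi^2+\kappa\|\psi\|_\infty^2\le\frac{1+\eta}{\mathcal I_\kappa}. \tag{18}$$

Increasing $K$ preserves this property.

**Lemma 8** (Resolvable densities). *Fix $0<\eta\le1$. For some $K=K(\eta,S)$, every log-concave density is $(\eta,K)$-resolvable at all $\kappa>0$. The same holds in cases (b) and (c) of Theorem 4, with $K$ also depending on $f$. For any $f$ of bounded variation and $\kappa_0>0$, some $K$ works at all $\kappa\ge\kappa_0$.*

*Proof.* Throughout, $\delta\le1/10$ is sufficiently small in terms of $\eta$.

*Log-concave densities.* Put $h(\tau)=f(G^{-1}(\tau))$. Then $-h'=\rho\circ G^{-1}$ is nondecreasing, so $h$ is concave. It extends continuously to $[0,1]$, and $\|\nu_0\|=h(0)+h(1)$. Concavity gives $h(\tau)\ge\min(\tau,1-\tau)\|df\|/2$. The central interval of probability $1-\zeta$ thus has length at most $4/(\zeta\|df\|)$, which is the first condition.

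Let $\varphi$ be the right-continuous version of $-h'$ clipped to $[-c,c]$. Extend it by $-c$ on $(-\infty,0)$ and by $c$ on $[1,\infty)$. The positive measure $w=d\varphi$ on $[0,1]$ has mass $2c$, and integration by parts gives

$$\int h\,dw=c\|\nu_0\|+G(\rho s)=\mathcal I_\kappa.$$

Choose levels $\delta\bar\kappa=\tau_0<\dots<\tau_k=1-\delta\bar\kappa$ whose logits are equally spaced, with step in $[\delta/2,\delta]$. The gaps $g_j=\tau_j-\tau_{j-1}$ are at least $\delta^2\bar\kappa/4$. Adjacent gaps have ratio at most $e^\delta$, and $\tau_1=1-\tau_{k-1}\le2\delta\bar\kappa$.

At the points $G^{-1}(\tau_j)$, give $\psi$ the values $-c,\varphi(\tau_1),\dots,\varphi(\tau_{k-1}),c$. Interpolate linearly and extend by constants. The $j$th increment $w_j$ is the $w$-mass of $(\tau_{j-1},\tau_j]$, with the two tails added to the first and last increments. If $l_j$ is the length of the $j$th piece, then

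$$G\psi'=\sum_j\frac{w_jg_j}{l_j},\qquad \frac{g_j}{l_j}\ge\min_{[\tau_{j-1},\tau_j]}h.$$

Concavity gives $-h/(1-\tau)\le h'\le h/\tau$, so $\log h$ is $1$-Lipschitz in the logit. It also gives $h(\tau_0)\ge(1-\delta)h(\tau)$ for $\tau\le\tau_0$, and likewise in the upper tail. Hence

$$G\psi'\ge(1-\delta)e^{-\delta}\int h\,dw\ge(1-2\delta)\mathcal I_\kappa.$$

Next, $\|\psi'\|_{\rm BV}\le3\sum_jw_j/l_j\le12\,G\psi'/(\delta^2\bar\kappa)$. Since $\psi$ is nondecreasing, $G|\psi'|=G\psi'$ and $\operatorname{TV}(\psi)=2\|\psi\|_\infty=2c$.

On piece $j<k$, the positive part $\psi_+$ is at most the infimum of $\varphi_+$ on the next level interval. Therefore $G\psi_+^2\le e^\delta\int_0^1\varphi_+^2+2\delta\kappa c^2$. The same bound holds for the negative parts, using the preceding interval. Thus

$$G\psi^2+\kappa c^2\le(1+4\delta)\mathcal I_\kappa.$$

Dividing $\psi$ by $G\psi'$ proves (18) for $K\ge13/\delta^2$.

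*A fixed density and $\kappa\ge\kappa_0$.* The first condition holds for large $K$. Proposition 1 supplies a piecewise-linear score within a factor $1+\delta$ of optimal at any given $\kappa'$. That score is within $(1+\delta)^2$ of optimal at every $\kappa\ge\kappa'$ with $\kappa\mathcal I_\kappa\le(1+\delta)\kappa'\mathcal I_{\kappa'}$. The function $\kappa\mathcal I_\kappa$ is positive, continuous, nondecreasing, and bounded. Finitely many scores therefore cover $[\kappa_0,\infty)$, and one $K$ serves them all.

*Finite Fisher information.* By (5) and Cauchy–Schwarz, $\mathcal I_\kappa\le G\rho^2<\infty$. Choose $\kappa_0$ with $(1+\delta)\mathcal I_{\kappa_0}\ge\sup_\kappa\mathcal I_\kappa$. The score for $\kappa_0$ then also serves every smaller $\kappa$.

*Jumps.* As $\kappa\to0$, (4) gives $c\to\infty$ and $\kappa c\to\|\nu_0\|$. Since $\min(\rho^2/c,c)\le|\rho|$, dominated convergence gives $\kappa\mathcal I_\kappa\to\|\nu_0\|^2$.

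Choose $k$ atoms carrying at least a fraction $1-\delta$ of $\|\nu_0\|$. At each, place a tent of height one, half-width $l=\delta\kappa/(2k\|f\|_\infty)$, and the sign of that atom. For small $\kappa$ the tents are disjoint, and their sum $\psi$ satisfies

$$G\psi'=-\int\psi\,df\ge(1-2\delta)\|\nu_0\|,\qquad G\psi^2\le\delta\kappa.$$

The quantities $G|\psi'|\le2k\|f\|_\infty$, $\kappa\|\psi'\|_{\rm BV}\le5k\kappa/l$, and $\operatorname{TV}(\psi)=2k$ are bounded independently of $\kappa$. Normalizing proves (18) for small $\kappa$. Larger values were covered above. □

### A.4 PRIVACY AND THE RESIDUAL DISTRIBUTION

**Proof of Proposition 2.** Each record enters at most one Gaussian release. Given the earlier outputs, the tree has sensitivity at most $\sqrt{2H}$, and the average in (8) has sensitivity at most $2Lb/m$. Either release is therefore $\mu$-GDP. On neighboring datasets, the outputs before the affected release have the same law, and later outputs are postprocessing. There are $O(\log n)$ rounds, each with a convex quadratic program of polynomial size. □

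**Conventions.** Fix $K,S,A$ and a sequence satisfying (10). The $O$ and $o$ terms below are uniform over rounds, over $\eta\le1$, and over the feature laws, densities, and coefficients under consideration. "With high probability" means with failure probability $O(n^{-4A-4})$, conditionally on earlier rounds.

Within a round, put $\Delta=\beta-\tilde\beta$ and $t=\|\Delta\|\le2n^A$. Let $P$ be the law of the current residual $E+X^\top\Delta$. Since $m_0\mu/p\to\infty$, every round eventually has

$$m\mu\bar\kappa\ge p\ge\log^2n,\qquad \bar\kappa\ge1/n.$$

By (2) and (3), each cell has probability $O(n^{-2})$ under both $G$ and $P$.

**Lemma 9** (Relative accuracy on intervals). *With high probability, all intervals $J$ satisfy*

$$|\widehat P(J)-P(J)|\le o(1)\{P(J)+\bar\kappa\}.$$

*The same bound holds for the empirical law of the $m$ residuals in (8).*

*Proof.* First let $J$ be a union of consecutive cells. There are polynomially many such intervals, so Bernstein's inequality bounds their sampling errors by

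$$O\big\{\sqrt{P(J)\log n/m}+\log n/m\big\}.$$

Gaussian tails bound all privacy errors in the CDF by $O\{\log^{3/2}n/(m\mu)\}$. Running maxima and clipping do not increase this uniform error. Both errors are $O(\log^{-1/2}n)\{P(J)+\bar\kappa\}$.

Any other interval lies between two such unions whose probabilities differ by $O(n^{-2})=o(\bar\kappa)$. □

### A.5 ERROR OF THE LEARNER

We use the following consequence of Bousquet's (2002) inequality. Let $W_1,\dots,W_m$ be independent copies of $W$, with $\|W\|\le B$ and $\sigma^2=\sup_{\|u\|=1}\mathbb E(u^\top W)^2$. For $0<\delta\le1$, with probability at least $1-e^{-x}$,

$$\Big\|\frac1m\sum_iW_i-\mathbb EW\Big\|\le(1+\delta)\sqrt{\frac{\mathbb E\|W\|^2}{m}}+\sigma\sqrt{\frac{2x}{m}}+\frac{3Bx}{\delta m}. \tag{19}$$

We apply it conditionally on $\psi$, with $W=\widetilde X\psi(E+X^\top\Delta)$, $B=Lb$, and $x=(4A+4)\log n$. Condition (2) also gives $\{\mathbb E(u^\top X)^4\}^{1/2}\le5S^2$ for unit $u$, and $\mathbb P(\|X\|>L)\to0$.

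**Lemma 10** (One learned round). *Suppose $f$ is $(\eta,K)$-resolvable at $\kappa(m)$ and $t^2=O(v(m))$. With high probability, the squared error after the round is at most $(1+\eta+o(1))\,v(m)$.*

*Proof. Comparing the laws.* Put $R=e^{\bar c|X^\top\Delta|}-1$. Equation (15) gives $\bar ct\to0$, so (2) gives $\mathbb ER^2\to0$. Apply Lemma 7 conditionally on $X$ and combine it with Lemma 9. For all intervals,

$$|\widehat P(J)-G(J)|\le o(1)\{G(J)+\bar\kappa\}.$$

If $g$ is bounded and piecewise polynomial, the sets $\{g>u\}$ and $\{g<-u\}$ are finite unions of intervals. The number of these intervals integrates over $u>0$ to at most $2\|g\|_{\rm BV}$. Hence, simultaneously for all such $g$,

$$|\widehat Pg-Gg|\le o(1)\|g\|_*. \tag{20}$$

In particular, whenever $\|\psi\|_\infty\le b$ and $\operatorname{TV}(\psi)\le Kb$,

$$\widehat P\psi^2+\kappa b^2=(1+o(1))(G\psi^2+\kappa b^2). \tag{21}$$

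*Value of the program.* Take $\psi_0$ from (18), put $b_0=\|\psi_0\|_\infty$, and let $\psi_1$ be the grid function that agrees with it at the grid points. This does not increase the supremum norm or the variation of the function. The same is true of its derivative, because $\psi_1'$ averages $\psi_0'$ on bounded cells and both vanish near infinity.

Summing oscillations over cells gives

$$G|\psi_1'-\psi_0'|=O(n^{-2})\operatorname{TV}(\psi_0')=o(1),\qquad |G\psi_1^2-G\psi_0^2|=O(n^{-2}b_0^2)=o(\kappa b_0^2).$$

By (20), $\widehat P\psi_1'=1+o(1)$, and dividing $(\psi_1,b_0)$ by this number gives a feasible point of (7).

Let $(\psi,b)$ be the minimizer. Its constraints and (20) give $\|\psi'\|_*\le2K+o(1)\|\psi'\|_*$. Using (20) and (21) again,

$$\|\psi'\|_*\le3K,\qquad G\psi'=1+o(1),\qquad N^2:=G\psi^2+\kappa b^2\le\frac{1+\eta+o(1)}{\mathcal I_\kappa}. \tag{22}$$

*Bias.* Integrating Lemma 7 for $g=\psi'$ yields

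$$|G_u\psi-G\psi-u\,G\psi'|\le3K|u|(e^{\bar c|u|}-1).$$

Symmetry gives $\mathbb E\widetilde X=0$. The fourth-moment bound gives $\|\mathbb E\widetilde XX^\top-I_p\|_{\rm op}=o(1)$. Substitute $u=X^\top\Delta$, multiply by $\widetilde X$, and take expectations. By Hölder's inequality, the remainder has norm at most $15KS^2t(\mathbb ER^2)^{1/2}$. Hence $\|\mathbb EW-\Delta\|=o(t)$.

*Sampling error.* Lemma 7 gives $\mathbb E\{\psi^2(E+X^\top\Delta)\mid X\}\le G\psi^2+RN^2$. Therefore

$$\mathbb E\|W\|^2\le p\{G\psi^2+o(N^2)\},\qquad \sigma^2=O(N^2),\qquad B\le\frac{LN}{\sqrt\kappa}=O(N\mu\sqrt m).$$

Use (19) with $\delta=\sqrt\mu$, noting that $x=O(\sqrt p)$. With high probability, $U=m^{-1}\sum_iW_i-\Delta$ satisfies

$$\|U\|^2\le\frac pm\,G\psi^2+o(v(m)).$$

*Privacy noise.* With high probability, $\|Z\|^2=(1+o(1))p$ and $|\langle U,Z\rangle|=O(\|U\|\sqrt{\log n})$. The noise in (8) therefore has squared norm $(1+o(1))(p/m)\kappa b^2$, and its inner product with $U$ is $o(v(m))$. Projection does not increase the error. The new squared error is at most $(p/m)N^2+o(v(m))$, and (22) completes the proof. □

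**Lemma 11** (Pilot rounds). *Under the first resolvability condition, the pilot rounds end with $t^2=O(v(m_0))$, except with probability $O(Tn^{-4A-4})$.*

*Proof.* Enlarge the interval in that condition by $t/\sqrt\zeta$ on each side. By Chebyshev's inequality, it has $P$-probability at least $1-2\zeta$. On the event of Lemma 9, it contains $J=[z-b,z+b]$, and $P(J)\ge1-7\zeta$. In particular, $b=O(t+1/\|df\|)$.

By symmetry,

$$\mathbb EW=\tfrac12\,\mathbb E\,\widetilde X\{\psi(E+X^\top\Delta)-\psi(E-X^\top\Delta)\}=\mathbb E\,\omega XX^\top\Delta$$

for a random $\omega\in[0,1]$. We may take $\omega=1$ whenever $\|X\|\le L$ and both $E\pm X^\top\Delta$ lie in $J$. This event has probability at least $1-15\zeta$, so

$$\|\mathbb EW-\Delta\|\le5S^2\sqrt{15\zeta}\;t\le t/4.$$

Put $\xi=p/(m_0\mu)\to0$. Since $m_0\le p/\mu^2$, we have $\sqrt{p/m_0}\le\xi$. By (19) with $\sigma\le b$ and $\delta=1$, the sampling error and privacy noise total $O(b\xi)$ with high probability. Each round therefore replaces $t$ by at most $t/2+O(\xi/\|df\|)$.

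After $T$ rounds, $t\le n^{-A-1}+O(\xi/\|df\|)$. By (3) and (14), both terms are $O(\sqrt{v(m_0)})$. □

**Theorem 4** (Detailed form). *For each $K\ge16$ there is $\epsilon_K\in(0,1)$, depending only on $K,S,A$, with the following property. Assume (1)–(3), $p\ge\log^2n$, and $\max\{\mu,\,p\log n/(n\mu)\}\le\epsilon_K$. Suppose $f$ is $(\eta,K)$-resolvable at every $\kappa\ge\kappa(n)$, with $\eta\le1$. Then, with probability at least $1-n^{-4A-3}$,*

$$\|\widehat\beta-\beta\|^2\le(1+\eta)(1-9/K)^{-2}\,v(n). \tag{23}$$

*The exceptional event contributes at most $4v(n)/n$ to the expected squared error.*

*Proof.* Consider any sequence satisfying (10). Lemma 11 supplies the hypothesis of Lemma 10 for the first learned round. Each learned round ends with squared error at most $3v(m)$. The next size is at most $2K$ times larger, so (14) supplies the next hypothesis with the fixed constant $12K^2$.

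The last round gives squared error at most $(1+\eta+o(1))(1-8/K)^{-2}v(n)$. A union bound over $O(\log n)$ rounds proves (23) for all large $n$ in the sequence. If no $\epsilon_K$ existed, counterexamples would form a sequence satisfying (10), which is a contradiction.

Finally, the squared error never exceeds $4n^{2A}$, while $v(n)\ge n^{-2A-2}$. □

To obtain (11), take $\epsilon_K$ decreasing to zero and use the largest $K$ whose condition holds. Then $K\to\infty$ along (10), and Lemma 8 eventually applies for every fixed $\eta>0$.

For the last claim of Theorem 4, take $\eta=1$ and the corresponding log-concave $K$, and run with budget $\epsilon_K\mu$. The detailed form applies when $n\mu\ge\epsilon_K^{-2}p\log n$. By Proposition 1, reducing the budget multiplies $v(n)$ by at most $\epsilon_K^{-2}$.

### A.6 PREDICTION RISK

We prove Corollary 5, writing $v=v(n)\to0$. Let $\widehat F(x,\cdot)$ be the CDF with quantiles $\widehat q(x,\cdot)$, and put $F_\beta(x,y)=G(y-x^\top\beta)$. Integrated pinball loss is half the continuous ranked probability score (Gneiting & Raftery, 2007; Anonymous, 2027, Appendix A.2). Thus

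$$\mathcal R(\widehat q)-\mathcal R(q^*)=\tfrac12\|\widehat F-F_\beta\|^2,$$

with the norm of $L^2(\mathbb P_X\times dy)$. Since $\|f(\cdot-u)-f\|_2^2\le|u|\,\|df\|^2$, integration in $u$ gives

$$\|G(\cdot-u)-G\|_2\le|u|\,\|f\|_2,\qquad \|G(\cdot-u)-G+uf\|_2\le|u|^{3/2}\|df\|. \tag{24}$$

**Lower bound.** Given a private predictor with finite risk, project $\widehat F-G$ orthogonally onto the functions $-(x^\top z)f(y)$, $z\in\mathbb R^p$. Call the resulting coefficient $\widehat\beta$. It is private by postprocessing. Isotropy and (24) give

$$\|\widehat F-F_\beta\|\ge\|f\|_2\,\|\widehat\beta-\beta\|-O(\|\beta\|^{3/2}).$$

Apply Theorem 3 with $r=v^{2/5}$. Since $r^2/v\to\infty$ and $r^3=o(v)$, Minkowski's inequality proves the lower bound.

**Upper bound.** Hold out $n'=\lceil n/\log^{1/4}n\rceil$ records and run Alternate on the rest. By (14), its error $t$ satisfies $\mathbb Et^2\le(1+o(1))v$.

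Release $\widehat P$ from the held-out residuals. The Dvoretzky–Kiefer–Wolfowitz inequality and Gaussian tails give

$$\mathbb E\sup_y|\widehat P(y)-P(y)|^2=O\Big\{\frac1{n'}+\frac{\log^3n}{(n'\mu)^2}\Big\}=o(v).$$

The last step uses $v\ge(\log n)/n$, (14), and $p^2\ge\log^4n$.

Because $\mathbb EX=0$, (24) gives $\|P-G\|_2^2=O\{\min(t^2,t^3)\}$. This has expectation $o(v)$ by the detailed form of Theorem 4. Let $\widehat G$ equal $\widehat P$ on the known support interval, zero to its left, and one to its right. Then $\mathbb E\|\widehat G-G\|_2^2=o(v)$.

The predictor $x^\top\widehat\beta+\widehat G^{-1}(\tau)$ satisfies $\|\widehat F-F_\beta\|\le\|f\|_2\,t+\|\widehat G-G\|_2$, which proves (12). □

### A.7 UNKNOWN FEATURE MEAN

**The centered information.** Let $c_a,s_a,\nu_a$ be defined as in (13) with $\rho-a$ in place of $\rho$. In this subsection, the singular part of $-df$ is denoted $\nu_{\rm sing}$. Then

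$$-df-a\,dG=s_a\,dG+\nu_a.$$

The threshold $c_a$ is continuous in $a$, and $c_a/|a|\to1/(1+\kappa)$ as $|a|\to\infty$. Hence $Gs_a/c_a\to\mp1$ as $a\to\pm\infty$, and some $a$ has $Gs_a=0$. Fix this $a$.

The corresponding extremal function $\psi_*$ from Appendix A.1 has $G\psi_*=0$. For every $a'$, Cauchy–Schwarz therefore gives

$$\mathcal I_{\kappa,a}=\int\psi_*\,(-df-a'\,dG)\le(\mathcal I_{\kappa,a'}\,\mathcal I_{\kappa,a})^{1/2}.$$

Thus $\mathcal I_{\kappa,a}=\mathcal I_\kappa^\circ\le\mathcal I_\kappa$. For any bounded Lipschitz $\psi$,

$$(G\psi')^2=\Big\{\int(\psi-G\psi)(-df-a\,dG)\Big\}^2\le\mathcal I_\kappa^\circ\big(G\psi^2+4\kappa\|\psi\|_\infty^2\big),$$

so $\mathcal I_\kappa\le4\mathcal I_\kappa^\circ$.

For symmetric $f$, we can take $a=0$. For the standard exponential, $\rho=1$ and $\|\nu_{\rm sing}\|=1$. Then $a=1$ gives $\mathcal I_\kappa^\circ=1/\kappa$, while (4) gives $\mathcal I_\kappa=4/(1+\kappa)$ for $\kappa\ge1$.

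**Lower bound.** Put $v^\circ=p/(n\mathcal I_\kappa^\circ)$. Restrict to $\theta=-a\beta$ and $\alpha=a\|\beta\|^2/2$. With $\phi$ the standard Gaussian density on $\mathbb R^p$, one record has density

$$\phi(x+a\beta)\,f\big(y-x^\top\beta-a\|\beta\|^2/2\big).$$

Its distributional gradient in $\beta$ is $x_0\,\phi(x_0)(-df-a\,dG)$, where $x_0=x+a\beta$. Equation (17) therefore holds with the centered features $X_0=X-\theta$ and with $s_a,\nu_a$ in place of $s,\nu$. The replacement records have centered features $\pm X'$ and residual $e$. The rest of Appendix A.2 is unchanged and gives (9) with $\mathcal I_\kappa^\circ$.

Taking total masses in the decomposition gives $|a|\le\kappa c_a$. Hence $a^2v^\circ\le\kappa p/n\to0$. We can therefore choose $r$ with $r^2/v^\circ\to\infty$, $|a|r\le1$, and $r\le n^A$. This submodel satisfies the parameter bounds in Theorem 6 and proves the lower bound.

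**Learner.** Use $n_1=\lfloor n/K\rfloor$ separate records to release the mean of $X\mathbf 1\{\|X\|\le3\sqrt p\}$, with Gaussian noise of standard deviation $6\sqrt p/(n_1\mu)$ per coordinate. This is $\mu$-GDP. With high probability, the error $d=\theta-\widehat\theta$ satisfies

$$\|d\|^2=O\{(1+\kappa(n))\,p/n\}=o(1). \tag{25}$$

Run Alternate on the remaining records with features $X-\widehat\theta=X_0+d$ and exponent $A+1$. Add the linear constraint $\widehat P\psi=0$ to (7).

In each round, the residual is $X_0^\top\Delta$ plus a translate of $E$ that is fixed given earlier outputs. This translate satisfies (3) with exponent $A+1$. Gaussian concentration shows that none of the vectors $X_0$ or $X_0+d$ is truncated, except with probability $n\exp\{-\Omega(p^{0.8})\}=n^{-\omega(1)}$. The update before projection thus equals the one analyzed in Appendix A.5, plus $d\,P_m\psi$, where $P_m$ is the empirical residual law.

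**The additional term.** In pilot rounds, its norm is at most $b\|d\|=O(b\xi)$, so Lemma 11 still holds.

In learned rounds, (20) holds for both $P_m$ and $\widehat P$. The new constraint gives $|P_m\psi|=o(\|\psi\|_*)$. Since $\|\psi\|_*\le G|\psi|+(1+K)\bar\kappa b$, we have $(1+\kappa)\|\psi\|_*^2=O(N^2)$. By (25), the additional term has squared norm $o(pN^2/m)$.

**Value of the constrained program.** Repeat the log-concave construction of Lemma 8 with $\varphi=s_a\circ G^{-1}$ and threshold $c_a$. Since $Gs_a=0$,

$$\int h\,dw=c_a\|\nu_{\rm sing}\|+G\{(\rho-a)s_a\}=\mathcal I_\kappa^\circ.$$

The construction therefore gives (18) with $\mathcal I_\kappa^\circ$ and $\eta=O(\delta)$.

Before normalization, $\psi\circ G^{-1}$ and $\varphi$ differ by at most $w_j$ on the $j$th level interval, with the tails included in the end intervals. Each of these intervals has length at most $2\delta$. Hence $|G\psi|\le4\delta\|\psi\|_\infty$.

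After grid interpolation, subtract the $\widehat P$-mean. This enforces the new constraint, leaves $\psi'$ unchanged, and does not increase $\widehat P\psi^2$. It multiplies the required $b$ by at most $1+4\delta+o(1)$. Thus (22) holds with

$$N^2\le\frac{1+O(\delta)+o(1)}{\mathcal I_\kappa^\circ}.$$

Since $\mathcal I_\kappa^\circ\ge\mathcal I_\kappa/4$, each round still has squared error $O(v(m))$, and the induction in Appendix A.5 applies. Letting $K\to\infty$ slowly, so that every fixed $\delta$ is eventually allowed, gives risk at most $(1+o(1))v^\circ$. This proves Theorem 6. □
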